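# Sharp Visitation Radii for Robust MDPs with Symmetric Transition Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust conservative policy iteration replaces an uncertainty set of transitions by a divergence ball around the nominal visitation measure, but leaves the radius unspecified. We determine the worst-case radius when the nominal and perturbed chains of a policy are symmetric matrices on $S$ states whose off-diagonal entries agree within a factor $\lambda$. For fixed $\lambda$, the Kullback–Leibler radius is $\frac{(\lambda-1)^2}{4\lambda}\log S$, up to an additive $O(\log\log S)$. The $\chi^2$ radius is at most $\sqrt S$ for $\lambda\le2$ and is $e^{\Theta(S)}$ for $\lambda>2$. We find the corresponding threshold, and the exact exponent below it, for every Rényi order above one. When $\lambda-1$ is of order $1/\sqrt{\log S}$, the worst-case value converges to an explicit Gaussian curve. The upper bounds hold for every discount factor. The matching examples need an effective horizon of at least $\log^8S$.**

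***Index Terms*—Robust Markov decision process, distributionally robust optimization, visitation measure, reversible Markov chain, lower bound.**

## I. Introduction

Reinforcement learning (RL) agents are often deployed under dynamics that differ from those used in training. Robust Markov decision processes (MDPs) account for this by evaluating a policy against the worst transition kernel in an uncertainty set [2], [3]. Since data come from the nominal kernel, one would like to certify the worst-case value using nominal quantities alone.

Robust conservative policy iteration (RCPI) [1] does so by moving the uncertainty from transitions to visitation measures. It then applies distributionally robust optimization (DRO) over a divergence ball. Theorem 5 of [1] obtains a suitable radius from the intermediate value theorem, which gives no information about its size. The size decides whether the certificate is useful. General perturbation bounds grow with the horizon [4], or need relative errors of order $1/S$ [5].

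A second step of [1] suggests where to look for better bounds. Its Theorem 4 argues that the value is convex in the kernel because matrix inversion is convex, which is a fact about *symmetric* positive definite matrices. Symmetry does not restore that theorem (Section IV), and we use no result of [1]. We show that symmetry does control the radius, and we construct examples showing how far this control extends.

### A. Contributions

Consider a policy whose nominal and perturbed chains are symmetric on $S$ states, with off-diagonal entries within a factor $\lambda>1$. Put
$$K:=\frac{(\lambda-1)^2}{4\lambda}.$$
The upper bounds below hold for every horizon. The lower bounds hold for large $S$ and every effective horizon of at least $\log^8S$.

- The Kullback–Leibler (KL) radius $K\log S$ always suffices. For fixed $\lambda$, it cannot be reduced by more than $O(\log\log S)$.
- For fixed $\lambda$, the $q$-th moment of the visitation ratio has a phase transition at $q=\lambda/(\lambda-1)$. For $1<q\le\lambda/(\lambda-1)$, its worst case is $S^{\tau-o(1)}$, where $\tau\le1/2$ solves $\tau(1-\tau)=Kq(q-1)$. For larger $q$, its worst case is $e^{\Theta(S)}$.
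- When $K\log S$ tends to a positive constant, we find the exact limit of the lowest perturbed value compatible with a given nominal value.

The upper bounds extend to symmetric perturbations of nonreversible chains, as stated in Section III.

### B. Related Work

*a) Perturbation and visitation bounds:* The simulation lemma [4] bounds the change in normalized value by the horizon times the one-step error. O'Cinneide's entrywise bound [5] is horizon-free, but allows a visitation ratio of about $\lambda^{2S}$. In our setting the tolerable relative error is of order $1/\sqrt{\log S}$, compared with $1/S$ from that bound. In online robust RL, He et al. [6] assume a polynomial bound on the visitation ratio and show that learning can otherwise be exponentially hard. Localization of electrical flows [7] is a related polylogarithmic estimate for symmetric networks. We are not aware of earlier sharp bounds for the radii studied here.

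*b) Lyapunov functionals:* Our upper bounds adapt a known method. The functionals $\int g^af^{-b}$ are used for reaction–diffusion systems with unequal diffusion constants, and the determinant condition for them appears in [8]. Related generalized convexity is developed in [9]. The KL calculation is akin to thermodynamic uncertainty relations [10], [11]. We adapt the method to discounted chains with edge-dependent perturbations. Our main contributions are the matching examples and the Gaussian limit.

*c) Distortion of harmonic measure:* Bounded changes of conductance can make harmonic measures singular [12]. Prause and Smirnov [13] prove an upper bound for the distortion spectrum of planar quasisymmetric maps that has the same algebraic form as our exponents, including a phase transition. They leave its sharpness open, and our finite networks imply nothing about the planar problem. The curve in Theorem 3 is the trade-off function of a Gaussian shift, familiar from [14].

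## II. Preliminaries

This section fixes the model and the meaning of a radius. Logarithms are natural.

### A. Robust reinforcement learning

Consider an MDP with $S$ states, initial state $s_0$, state reward $r\in[0,1]^S$, and discount $\gamma\in(0,1)$. The effective horizon is $H:=\gamma/(1-\gamma)$.

Fix a stationary policy and an element of the uncertainty set. Let $P$ and $P'$ be the resulting nominal and perturbed state transition matrices. Their normalized visitation measures are $\rho$ and $\rho'$. Thus $\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P^t$, with $\mu=\delta_{s_0}$, is the unique solution of
$$\rho-\mu=H(\rho P-\rho).\tag{1}$$
The normalized values are $E_\rho r$ and $E_{\rho'}r$.

**Definition 1.** Let $m$ be a positive probability vector. The pair $(P,P')$ is *$\lambda$-symmetric* with respect to $m$ if, for $s\ne s'$,
$$m_sP(s,s')=F(s,s')+C(s,s'),\qquad m_sP'(s,s')=F(s,s')+C'(s,s'),$$
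where $F\ge0$, and $C,C'\ge0$ are symmetric with $C/\lambda\le C'\le\lambda C$. Such a pair is *balanced* if $mP=m$. We write $N:=1/m_{s_0}$.

A *symmetric instance* is a pair of symmetric stochastic matrices whose off-diagonal entries agree within a factor $\lambda$. It is balanced, with $m$ uniform and $N=S$. All our lower bounds use symmetric instances with a single action.

For any $\lambda$-symmetric pair, $\rho$ and $\rho'$ have the same support. On that support we write $z:=\log(\rho'/\rho)$.

### B. Distributionally robust optimization

We measure the change in visitation by
$$\mathrm{KL}(\rho'\|\rho)=E_{\rho'}z,\qquad R_q(\rho'\|\rho)=\sum_s\rho'(s)^q\rho(s)^{1-q}\quad(q>1).$$
In particular, $R_2=1+\chi^2$.

Let $\mathcal B$ be a ball around $\rho$ for one of these quantities. The DRO certificate $\min_{\nu\in\mathcal B}E_\nu r$ is at most $E_{\rho'}r$ for all rewards if and only if $\rho'\in\mathcal B$. Indeed, $\mathcal B$ is closed and convex, and a separating linear function can be shifted and scaled into $[0,1]^S$.

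The smallest radius that is valid for all rewards is therefore the supremum of the divergence over the uncertainty set. If $\rho'$ lies outside a ball, then for some reward the calibrated radius of [1, Theorem 5] must also be larger than the radius of that ball.

## III. The Sharp Visitation Radius

In this section, we state a comparison inequality and show that the radii it yields are sharp.

### A. Deriving the radius

Call $\Phi\in C^2((0,\infty)^2)$ *admissible* if $\Phi(\alpha g,\alpha f)\to0$ as $\alpha\downarrow0$ for every $(g,f)$, and
$$\Phi_{gg}\ge0,\qquad\Phi_{ff}\ge0,\qquad\Phi_{gg}\Phi_{ff}\ge(1+K)\Phi_{gf}^2.\tag{2}$$

**Lemma 1.** *For every balanced pair, every discount, and every admissible $\Phi$,*
$$\sum_{s:\rho(s)>0}m_s\,\Phi\!\left(\frac{\rho'(s)}{m_s},\frac{\rho(s)}{m_s}\right)\le\frac{\Phi(N,N)}{N}.$$

*Proof.* See Appendix A. □

The right side does not involve the horizon. An entropy function gives the first radius.

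**Theorem 1.**

*(i) Every $\lambda$-symmetric pair satisfies*
$$\mathrm{KL}(\rho'\|\rho)\le K\log N+KH\,E_{s\sim\rho'}\!\left[\frac{(mP)_s}{m_s}-1\right].$$
*In particular, every balanced pair satisfies $\mathrm{KL}(\rho'\|\rho)\le K\log N$.*

*(ii) Fix $\lambda>1$. For all large $S$ and all $H\ge\log^8S$, some symmetric instance satisfies*
$$\mathrm{KL}(\rho'\|\rho)\ge K\log S-O_\lambda(\log\log S).$$

*Proof.* See Appendix B. □

The example is a weighted piece of the square grid, in which the perturbation speeds up one coordinate and slows down the other. Large blocks of states along its outer boundary record where the walk leaves the grid.

### B. Higher moments and worst-case values

For power divergences, a polynomial radius exists only up to a threshold.

**Theorem 2.** *Fix $\lambda>1$ and $q>1$. In the existence statements, $S$ is large and $H\ge\log^8S$ is arbitrary. Implicit constants depend only on $\lambda$ and $q$.*

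*(i) Suppose $q\le\lambda/(\lambda-1)$, and put*
$$\tau:=\frac{1-\sqrt{1-4Kq(q-1)}}{2}.$$
*Every balanced pair satisfies $R_q\le N^\tau$, for every discount. Some symmetric instance has $R_q=\Omega(S^\tau/\log^4S)$ if $q<\lambda/(\lambda-1)$, and $R_q\ge S^{1/2-o(1)}$ if $q=\lambda/(\lambda-1)$.*

*(ii) Suppose $q>\lambda/(\lambda-1)$. Some symmetric instance has $R_q=e^{\Omega(S)}$. Every $\lambda$-symmetric pair has $R_q=e^{O(S)}$.*

*Proof.* See Appendix C. □

For $q=2$ the threshold is $\lambda=2$. If symmetric transition probabilities are known within a factor of two, the $\chi^2$ radius $\sqrt S-1$ is always valid. For any larger fixed factor, the worst case needs an exponential radius.

Theorem 1 and Pinsker's inequality give $|E_{\rho'}r-E_\rho r|\le\sqrt{(K\log N)/2}$ for balanced pairs. The next result gives the exact loss on this scale. Let $G$ be the standard normal distribution function.

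**Theorem 3.** *Let $S\to\infty$, with $K\log S\to\kappa\in(0,\infty)$ and $H\ge\log^8S$. For every $v\in(0,1)$,*
$$\inf E_{\rho'}r\ \longrightarrow\ G\big(G^{-1}(v)-\sqrt{2\kappa}\big),$$
*where the infimum is over symmetric instances and rewards with $E_\rho r\ge v$. The limit is unchanged if we allow all discounts and all balanced pairs with $N\le S$.*

*Proof.* See Appendix D. □

*Discussions on the assumptions:* The vector $m$ may depend on the policy. Two uncertainty models fit Definition 1.

- *Uncertain links.* The probability of moving between two distinct states is multiplied by the same unknown factor in $[1/\lambda,\lambda]$ in both directions, and the probability of staying absorbs the change. Every policy whose nominal chain is reversible then gives a balanced pair.
- *Uncertain slipping.* With a fixed probability, the intended move is replaced by a step of a symmetric kernel whose off-diagonal entries are known within a factor $\lambda$. Every policy then gives a $\lambda$-symmetric pair with $m$ uniform, so Theorem 1(i) applies. The pair is balanced when the nominal chain is doubly stochastic.

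These uncertainty sets are convex but not rectangular. We claim no horizon-free logarithmic radius for rectangular sets or for unbalanced pairs.

## IV. Examples

The table evaluates the upper bounds for symmetric instances with $S=10^6$. The entries are rounded up and hold for every discount.

| $\lambda$ | KL radius | $\chi^2$ radius |
|---|---|---|
| 1.1 | 0.032 | 0.066 |
| 1.5 | 0.58 | 2.6 |
| 2 | 1.73 | 999 |

*The perturbation must be symmetric.* On a path, let the nominal walk move to each neighbor with probability $1/4$. Multiply only the rightward probabilities by $\lambda=1+S^{-1/2}$. As $\gamma\to1$, $\rho$ becomes uniform and $\rho'(k)$ becomes proportional to $\lambda^k$. The total variation distance between these limits tends to one as $S\to\infty$, although $K\log S\to0$.

*Symmetry does not give convexity.* Let two states swap with probability $t$, and give reward one only to the state other than $s_0$. The normalized value is $\gamma t/(1-\gamma+2\gamma t)$. This is strictly concave in $t$, so [1, Theorem 4] fails even for symmetric kernels.

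## V. Conclusion

For symmetric instances with horizon at least $\log^8S$, we determined the leading constant of the KL visitation radius, the exponents and thresholds of the higher moments, and the limiting worst-case value. The examples show that no better choice of radius can improve these leading terms in the visitation-ball reduction. It remains open to remove the lower-order gaps and to find the sharp radius for shorter horizons or unbalanced pairs.

## Appendix A: Useful Lemmas

This appendix proves Lemma 1 and gives the two constructions used in the lower bounds.

*Proof of Lemma 1.* First take any $\lambda$-symmetric pair and a positive initial distribution $\mu$. Put
$$X_s=(g_s,f_s)=\frac{(\rho'(s),\rho(s))}{m_s},\qquad X_s^0=\frac{(\mu_s,\mu_s)}{m_s},$$
and let $d_s=(mP)_s-m_s=\sum_{s'\ne s}[F(s',s)-F(s,s')]$. Equation (1) reads
$$\frac{\rho(s)-\mu_s}{H}=\sum_{s'\ne s}\big[C(s,s')+F(s',s)\big](f_{s'}-f_s)+d_sf_s.$$
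The same equation holds with $\rho',C',g$ in place of $\rho,C,f$.

By (2), $\Phi$ is convex, so $\Phi(X_s)-\Phi(X_s^0)\le\nabla\Phi(X_s)\cdot(X_s-X_s^0)$. Multiply by $m_s/H$, substitute the two equations, and sum over $s$.

Consider an edge $\{s,s'\}$ with $C(s,s')>0$. Put $t=C'(s,s')/C(s,s')$ and $w=X_s-X_{s'}$. Its $C$ and $C'$ terms contribute
$$-C(s,s')\int_0^1\big[t\Phi_{gg}w_1^2+(1+t)\Phi_{gf}w_1w_2+\Phi_{ff}w_2^2\big]\,d\theta,$$
with derivatives evaluated at $X_{s'}+\theta w$. This is nonpositive by (2), because $(1+t)^2/(4t)\le1+K$.

By convexity, the $F$ terms contribute at most
$$\sum_{s\ne s'}F(s',s)[\Phi(X_{s'})-\Phi(X_s)]=-\sum_sd_s\Phi(X_s).$$
Hence
$$\sum_sm_s\Phi(X_s)\le\sum_sm_s\Phi(X_s^0)+H\sum_sd_s\,(g\Phi_g+f\Phi_f-\Phi)(X_s).\tag{3}$$

For a balanced pair, $d=0$. Take $\mu=(1-\alpha)\delta_{s_0}+\alpha m$ and let $\alpha\downarrow0$. The points $X_s^0$ for $s\ne s_0$ tend to zero along rays, and so do the points $X_s$ for $s$ unreachable from $s_0$. Their contributions vanish, which proves the lemma. □

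The next lemma turns prescribed potentials and flows into an MDP.

**Lemma 2 (Realization).** *Consider a finite simple directed graph with root $o$ and integer masses $M_x\ge1$, where $M_o=1$. Let $g,f$ be positive vertex functions that strictly decrease along edges. Let $J',J$ be positive edge flows whose net inflows at each $x\ne o$ are $M_xg_x$ and $M_xf_x$, respectively. For an edge $e$ from $x$ to $x'$, put*
$$c_e'=\frac{J_e'}{g_x-g_{x'}},\qquad c_e=\frac{J_e}{f_x-f_{x'}}.$$
*Suppose that*
$$\frac1\lambda\le\frac{c_e'}{c_e}\le\lambda\ \text{ for all }e,\qquad S\ge\sum_xM_x,\qquad H\ge\lambda\max_x\frac1{M_x}\sum_{e\ni x}c_e'.$$
*Then some symmetric instance has a block of $M_x$ states for each $x$, on which $\rho'=g_x/Z'$ and $\rho=f_x/Z$. Here $Z'=\sum_xM_xg_x$ and $Z=\sum_xM_xf_x$.*

*Proof.* For an edge $e$ joining $x$ and $x'$, give each pair of states from the two blocks the transition probability $c_e/(HM_xM_{x'})$ in both directions. Put the remaining probability on the diagonal, and make unused states absorbing. This defines $P$, and $c'$ defines $P'$ in the same way. The bound on $H$ makes both matrices stochastic. Start at $o$.

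Extend $f$ to the states, with value zero on unused states. On a block $x\ne o$, the quantity $H(fP-f)$ is the net inflow divided by $M_x$, which is $f_x$. Since $fP-f$ sums to zero, we get $f-H(fP-f)=Z\delta_o$. Thus $f/Z$ solves (1). The same argument applies to $g$. □

We now describe the grid. Fix $h\in(0,1]$ and $\sigma_+,\sigma_->0$ with $\sigma_++\sigma_-=1$. For $i\in\{+1,-1\}$, put
$$y_i=1+\sigma_i(\lambda^i-1),\qquad\varepsilon_i=\frac{h\sigma_i}{1+h},\qquad\zeta_i=\frac{1+hy_i}{1+h}=1+\varepsilon_i(\lambda^i-1).$$
Then $y_i=\lambda^iy_{-i}$, and the sequence $1,\zeta_i,y_i,\lambda^i$ is strictly monotone. For $x=(x_+,x_-)\in\mathbb Z_{\ge0}^2$, write $|x|=x_++x_-$ and set
$$g_x=(1+h)^{-|x|},\qquad f_x=(1+hy_+)^{-x_+}(1+hy_-)^{-x_-}.$$
A step in direction $i$ multiplies $g/f$ by $\zeta_i$.

Let $I_1,I_2,\dots$ be a Markov chain on $\{\pm1\}$ that starts uniformly and leaves $i$ with probability $\varepsilon_i$. Let $X_0=o=(0,0)$, and obtain $X_k$ by increasing coordinate $I_k$ of $X_{k-1}$ by one.

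Fix a finite downward-closed set $D\ni o$. Let $\nu$ be the first time that $X_k\notin D$, and put $Y=X_{\nu-1}$. Define
$$\varepsilon=\min_i\varepsilon_i,\qquad\xi=\frac{\min_i|\log\zeta_i|}{4\lambda},\qquad B=\frac{3\lambda|D|}{\varepsilon\xi},\qquad\Gamma=E[1/g_Y].$$
Since $\zeta_-\ge1/(1+h)$, we have $\lambda\xi\le h/4$.

**Lemma 3 (Grid).** *Suppose $S\ge2B\Gamma/\xi$ and $H\ge16\lambda B/h$. Then some symmetric instance has a set of states $\mathcal E$ and a map $x:\mathcal E\to D$ such that:*

*(a) $\rho'(\mathcal E)\ge1/(1+h)$;*

*(b) under $\rho'(\cdot\mid\mathcal E)$, the point $x(s)$ has the law of $Y$;*

*(c) $|z(s)-\log(g_{x(s)}/f_{x(s)})|\le\log\lambda+h$ for all $s\in\mathcal E$.*

*Proof.* Each $x\in D$ has one outgoing edge $e=(x,i)$ in each direction. If the step stays in $D$, the edge leads to the next grid point. Otherwise it is an *exit edge*, and it leads to a new vertex of its own, called a *reservoir*.

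*a) Two conserved flows.* For $e=(x,i)$, put
$$j_e'=\Pr(X_{|x|}=x,\ I_{|x|+1}=i),\qquad j_e=j_e'\,y_{-i}\,f_x/g_x.$$
The flow $j'$ is conserved on $D\setminus\{o\}$ and has value one. The process $y_{-I_k}(f/g)(X_{k-1})$ is a martingale, because
$$(1-\varepsilon_i)y_{-i}+\varepsilon_iy_i=y_{-i}\zeta_i.$$
Hence $j$ is also conserved. Its value is $\bar y=(y_++y_-)/2$.

Write $j_x'$ and $j_x$ for the outflows at $x$. A path to $x$ with at most one turn shows that $j_x'\ge\varepsilon g_x/2$, since $1-\varepsilon_i\ge1/(1+h)$. Also $j_x\ge j_x'f_x/(\lambda g_x)$.

*b) Masses.* Give $x\in D$ the mass $M_x=\lceil j_x'/g_x\rceil$. Then $M_o=1$, and
$$M_xg_x\le3j_x'/\varepsilon,\qquad M_xf_x\le3\lambda j_x/\varepsilon.\tag{4}$$
By path decomposition, there is a flow of value $j_x'$ from $o$ to $x$ that is bounded edgewise by $j'$. Rescale it to have value $M_xg_x$. Adding these flows to $Bj'$, for all $x\in D\setminus\{o\}$, defines $J'$. Define $J$ from $j$ and $f$ in the same way. By (4),
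$$Bj'\le J'\le(1+\xi)Bj',\qquad Bj\le J\le(1+\xi)Bj,$$
with equality on the left for exit edges.

Give the reservoir of an exit edge $e=(x,i)$ the mass and potentials
$$M_e=\Big\lceil\frac{Bj_e'}{\xi g_x}\Big\rceil,\qquad g_e=\frac{Bj_e'}{M_e}\le\xi g_x,\qquad f_e=\frac{Bj_e}{M_e}\le\lambda\xi f_x.$$
All the flow equations of Lemma 2 now hold.

*c) Conductance ratios.* On an interior edge in direction $i$, the flows $j',j$ give the ratio
$$\frac{g_x}{y_{-i}f_x}\cdot\frac{f_x\,hy_i/(1+hy_i)}{g_x\,h/(1+h)}=\frac{\lambda^i}{\zeta_i}.$$
Passing to $J',J$ changes its logarithm by at most $\xi$. On an exit edge, the ratio is
$$\frac{\lambda^i}{y_i}\cdot\frac{1-f_e/f_x}{1-g_e/g_x},$$
and the second factor changes the logarithm by at most $2\lambda\xi$.

Both $|\log(\lambda^i/\zeta_i)|$ and $|\log(\lambda^i/y_i)|$ are at most $\log\lambda-4\lambda\xi$. Thus every ratio lies in $[1/\lambda,\lambda]$.

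*d) Size and horizon.* If the path visits $x$, then $g_Y\le g_x$. Hence $j_x'/g_x\le\Gamma$ and $M_x\le2\Gamma$. The reservoirs have total mass at most $2|D|+B\Gamma/\xi$. The total mass is therefore at most $2B\Gamma/\xi$.

On an interior edge from $x$ to $x'$, we have $g_x-g_{x'}=hg_{x'}\ge hg_x/2$ and $J_e'\le2B\min(j_x',j_{x'}')$. Hence $c_e'\le(4B/h)\min(M_x,M_{x'})$. On an exit edge, $c_e'\le2Bj_e'/g_x\le2B\min(M_x,M_e)$. Each vertex meets at most four edges, so Lemma 2 applies.

*e) Visitation.* Let $\mathcal E$ consist of the reservoir states, and let $x(s)$ be the grid point to which the reservoir of $s$ is attached. By (4), both $Z'/B$ and $Z/(B\bar y)$ lie in $[1,1+\xi]$.

The reservoir of $e=(x,i)$ has $\rho'$-mass $Bj_e'/Z'$, which gives (a) and (b). Its likelihood ratio is
$$\frac{\rho'}{\rho}=\frac{g_x}{f_x}\cdot\frac{\bar y}{y_{-i}}\cdot\frac{Z}{\bar yZ'},$$
which gives (c). □

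## Appendix B: Proof of Theorem 1

*(i)* Take $\Phi=g\log(g/f)+Kg\log g$. Then
$$\Phi_{gg}=\frac{1+K}{g},\qquad\Phi_{ff}=\frac g{f^2},\qquad\Phi_{gf}=-\frac1f,$$
so $\Phi$ is admissible. Also $g\Phi_g+f\Phi_f-\Phi=Kg$. Letting $\mu\to\delta_{s_0}$ in (3), as before, gives
$$\mathrm{KL}(\rho'\|\rho)+K\,\mathrm{KL}(\rho'\|m)\le K\log N+KH\sum_sd_sg_s.$$
Dropping the nonnegative term $K\,\mathrm{KL}(\rho'\|m)$ proves (i).

*(ii)* Apply Lemma 3 with
$$T=\lfloor\log S-9\log\log S\rfloor,\quad h=1/T,\quad\sigma_\pm=1/2,\quad n=T^2,\quad D=\{|x|\le n\}.\tag{5}$$
Then $Y=X_n$, $\Gamma\le e^T$, and $\varepsilon=1/(2T+2)$.

For bounded $\lambda$, we have $\xi\asymp\sqrt K/T$ and $B=O(T^6/\sqrt K)$. The lemma therefore needs $O(T^7e^T/K)$ states and horizon $O(T^7/\sqrt K)$. Both requirements are met for large $S$ whenever $1/K=O(\log S)$. This covers fixed $\lambda$, and also the regime of Theorem 3.

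Each $I_k$ is uniform, and $\log(g_Y/f_Y)=\sum_{k\le n}\log\zeta_{I_k}$. Since $\zeta_+\zeta_-=1+4K\varepsilon(1-\varepsilon)$,
$$E\log\frac{g_Y}{f_Y}=\frac n2\log\big(1+4K\varepsilon(1-\varepsilon)\big)=KT\big(1+O(1/T)\big).\tag{6}$$

States outside $\mathcal E$ contribute at least $-1$ to the KL divergence, because $\rho'\log(\rho'/\rho)\ge\rho'-\rho$. Properties (a)–(c) now give $\mathrm{KL}(\rho'\|\rho)\ge KT-O_\lambda(1)$. □

## Appendix C: Proof of Theorem 2

*a) Upper bound in (i).* The condition $q\le\lambda/(\lambda-1)$ is equivalent to $4Kq(q-1)\le1$. Put
$$p=\frac1{1-\tau}\in(1,2],\qquad a=pq,\qquad b=p(q-1).$$
The identity $\tau(1-\tau)=Kq(q-1)$ becomes
$$a-b-1=Kab,\qquad\text{equivalently}\qquad(a-1)(b+1)=(1+K)ab.\tag{7}$$
Thus $\Phi=g^af^{-b}$ is admissible. With $g=\rho'/m$ and $f=\rho/m$, Jensen's inequality and Lemma 1 give
$$R_q=\sum_sm_sg_s^qf_s^{1-q}\le\Big(\sum_sm_sg_s^af_s^{-b}\Big)^{1/p}\le N^{(p-1)/p}=N^\tau.$$

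*b) Lower bound in (i).* Suppose $q<\lambda/(\lambda-1)$, so that $b<2/(\lambda-1)$. Set
$$y_i=\frac{1+\lambda^i}{2}\cdot\frac a{b+1}.$$
Then $y_+=\lambda y_-$, and $y_+>1$ because $a>b+1$. By (7),
$$\frac{b+1}a=1-Kb>\frac{1+1/\lambda}2,$$
so $y_-<1$. These are therefore the grid parameters for $\sigma_+=(y_+-1)/(\lambda-1)\in(0,1)$.

Put $\beta_i=by_i-a+1$ and
$$\mathbf A=\begin{pmatrix}\beta_+-\sigma_+&\sigma_+\\ \sigma_-&\beta_--\sigma_-\end{pmatrix}.$$
Using $\sigma_+y_-+\sigma_-y_+=y_++y_--y_+y_-$, we obtain
$$\det\mathbf A=b(b+1)y_+y_--ab(y_++y_-)+a(a-1).$$
Here $y_++y_-=2(1+K)\frac a{b+1}$ and $y_+y_-=(1+K)\frac{a^2}{(b+1)^2}$. Thus (7) gives $\det\mathbf A=0$. Since $\beta_-<b-a+1<0$, the null vector $(w_+,w_-)=(\sigma_--\beta_-,\sigma_-)$ is positive.

From now on $g,f$ are the grid potentials. Define $L_k=w_{I_k}\,(g^{a-1}f^{-b})(X_{k-1})$. Given the past and $I_k=i$, the expected value of $L_{k+1}/L_k$ is
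$$(1+h)^{1-a}(1+hy_i)^b\Big[1+\varepsilon_i\Big(\frac{w_{-i}}{w_i}-1\Big)\Big]=1+h\frac{(\mathbf Aw)_i}{w_i}+O(h^2)=1+O(h^2).\tag{8}$$

Take
$$T=\Big\lfloor\frac{\log S-8\log\log S}p\Big\rfloor,\qquad h=\frac1T,\qquad\Theta_x=g_x^qf_x^{1-q},\qquad D=\{x:\Theta_x\ge e^{-T}\}.$$
A step in direction $i$ changes $\log\Theta$ by $-h[q-(q-1)y_i]+O(h^2)$. The bracket is positive, because $y_i<\lambda<q/(q-1)$. For large $T$, it follows that $D$ is downward closed, $\nu=O(T^2)$, $|D|=O(T^4)$, and $\Theta_Y\asymp e^{-T}$.

By (8), for a suitable constant $c$, the processes $L_k(1+ch^2)^{-k}$ and $L_k(1-ch^2)^{-k}$ are a supermartingale and a submartingale, respectively. Since $\nu h^2=O(1)$, optional stopping gives $EL_\nu\asymp1$. But $L_\nu\asymp\Theta_Y^p/g_Y$, so $\Gamma\asymp e^{pT}$.

Lemma 3 thus needs $O(T^7e^{pT})=o(S)$ states and horizon $O(T^7)$. It yields
$$R_q=E_{\rho'}e^{(q-1)z}\gtrsim E\Big[\frac{\Theta_Y}{g_Y}\Big]\asymp e^{(p-1)T}\asymp\Big(\frac S{\log^8S}\Big)^\tau\ge\frac{S^\tau}{\log^4S}.$$

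At $q=\lambda/(\lambda-1)$, apply this bound with smaller factors that increase to $\lambda$. Their exponents tend to $1/2$.

*c) Lower bound in (ii).* Choose $y$ with $q/(q-1)<y<\lambda$. Then choose $h>0$ so small that
$$\vartheta:=\frac{(1+hy)^{q-1}}{(1+h)^q}>1.$$
Take a path $0,\dots,n$ rooted at $0$, with unit masses and potentials $g_k=(1+h)^{-k}$ and $f_k=(1+hy)^{-k}$. For a large integer $B$, send flows $Bg_k$ and $Bf_k$ from $k$ to $k+1$. The conductance ratio on these edges is $y(1+h)/(1+hy)\in(1,y)$.

Attach a reservoir of mass $B^2$ to each $k\ge1$, and send it the flows
$$\begin{cases}(Bh-1)g_k\ \text{ and }\ (Bhy-1)f_k,&k<n,\\ (B(1+h)-1)g_n\ \text{ and }\ (B(1+hy)-1)f_n,&k=n.\end{cases}$$
Its potentials are these flows divided by $B^2$. The flow equations of Lemma 2 then hold.

As $B\to\infty$, the ratios on the reservoir edges tend to $1/y$ or $(1+h)/(1+hy)$, uniformly in $k$ and $n$. Both limits lie in $(1/\lambda,1)$, so one fixed $B$ works for all $n$. All conductances are bounded independently of $n$, so a sufficiently large constant horizon suffices.

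Take $n=\lfloor(S-1)/(B^2+1)\rfloor$. Since $Z=Z'=B+1$, the state $n$ alone gives
$$R_q\ge\frac{\vartheta^n}{B+1}=e^{\Omega(S)}.$$

*d) Upper bound in (ii).* This is the entrywise estimate of [5], and we recall a proof. The measure $\rho$ is stationary for the chain that restarts at $s_0$ with probability $1-\gamma$ and otherwise follows $P$. This chain is irreducible on the support of $\rho$.

By the Markov chain tree theorem, $\rho(s)$ is proportional to the sum, over spanning trees directed toward $s$, of the product of their transition probabilities. Each product changes by a factor of at most $\lambda^{S-1}$. Hence $\rho'/\rho\le\lambda^{2(S-1)}$, and $R_q\le\lambda^{2(S-1)(q-1)}$. □

## Appendix D: Proof of Theorem 3

Put $z_0=-\kappa+\sqrt{2\kappa}\,G^{-1}(v)$, and let $\mathcal N_t$ be normal with mean $t$ and variance $2t$. Then
$$\Pr(\mathcal N_\kappa\le z_0)=G\big(G^{-1}(v)-\sqrt{2\kappa}\big),\qquad E\big[e^{-\mathcal N_\kappa};\,\mathcal N_\kappa>z_0\big]=1-v.\tag{9}$$

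### A. No balanced pair loses more

Let $\varphi(z)=(1-e^{z_0-z})_+$. If $E_\rho r\ge v$, then
$$1-E_{\rho'}r\le e^{z_0}(1-v)+\sum_s\big(\rho'(s)-e^{z_0}\rho(s)\big)_+=e^{z_0}(1-v)+E_{\rho'}\varphi(z).$$
By (9), it suffices to prove $E_{\rho'}\varphi(z)\le E\varphi(\mathcal N_\kappa)+o(1)$, uniformly over discounts and balanced pairs with $N\le S$.

Fix $\alpha>0$, and define for $t\ge0$
$$U(z,t)=E\varphi(z+\mathcal N_{t+\alpha})+\alpha(z+t).$$
Then $W:=U_t=U_{zz}+U_z$. As distributions, $\varphi''+\varphi'=\delta_{z_0}$. Hence $W-\alpha$ is the density of $\mathcal N_{t+\alpha}$ at $z_0-z$.

It follows that $W\ge\alpha$, and that $W,W_z,W_t$ are bounded in terms of $\alpha$. It also follows that $U(z,t)\ge\varphi(z)+\alpha z$.

For a constant $A$ to be chosen, put
$$\Phi(g,f)=g\,U\big(\log(g/f),\,K\log(1+g)\big)+A\,\omega(g),$$
$$\omega(g)=K\big[g\log g-(1+g)\log(1+g)\big]+K^2g\log g.$$
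Write $\theta=Kg/(1+g)$. Then $0\le\theta\le K$, $\theta'\ge0$, and $g\omega''=K-\theta+K^2$. Differentiation gives
$$\frac{f^2}g\Phi_{ff}=W,\qquad f\Phi_{gf}=-(W+\theta W_z),$$
$$g\Phi_{gg}=W+(\theta+g\theta')W+2\theta W_z+\theta^2W_t+A(K-\theta+K^2).$$
Therefore
$$\begin{aligned}f^2\big[\Phi_{gg}\Phi_{ff}-(1+K)\Phi_{gf}^2\big]\ge{}&(K-\theta)W(A-W)+AWK^2\\&+\theta^2WW_t-2K\theta WW_z-(1+K)\theta^2W_z^2.\end{aligned}$$
For $K\le1$, the last line is $O_\alpha(K^2)$. Since $W\ge\alpha$, a large $A=A(\alpha)$ makes the right side nonnegative. As $\Phi_{ff}>0$, condition (2) follows. Also $\Phi\to0$ along rays, so $\Phi$ is admissible.

We apply Lemma 1 together with three bounds:

- $\sum_sm_s\omega(g_s)\ge\omega(1)=-2K\log2$, by Jensen's inequality;
- $\omega(N)/N\le K^2\log N$;
- $E_{\rho'}z\ge0$.

Since $U$ increases in $t$ and $N\le S$, they give
$$E_{\rho'}\varphi(z)\le U\big(0,K\log(1+S)\big)+A\big(K^2\log S+2K\log2\big).$$
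The right side tends to $E\varphi(\mathcal N_{\kappa+\alpha})+\alpha\kappa$. Letting $\alpha\downarrow0$ proves the claim.

### B. The grid attains the limit

Use the parameters (5), which meet the requirements of Lemma 3 by Appendix B. Then
$$\log\frac{g_Y}{f_Y}=\frac n2\log(\zeta_+\zeta_-)+2\varepsilon\chi\sum_{k=1}^nI_k,\qquad\chi:=\frac{\log(\zeta_+/\zeta_-)}{4\varepsilon}\sim\sqrt K.$$
The first term tends to $\kappa$ by (6).

The variables $\Delta_k=I_{k+1}-(1-2\varepsilon)I_k$ are martingale differences. They are bounded by two and have conditional variance $4\varepsilon(1-\varepsilon)$. Moreover,
$$2\varepsilon\sum_{k=1}^nI_k=\sum_{k=1}^n\Delta_k+I_1-I_{n+1}.$$
The increments $\chi\Delta_k$ tend to zero uniformly. Their total conditional variance is the deterministic number $4n\varepsilon(1-\varepsilon)\chi^2$, which tends to $2\kappa$. Under these two conditions, the martingale central limit theorem [15, Corollary 3.1] gives a centered normal limit of variance $2\kappa$.

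Thus $\log(g_Y/f_Y)$ converges in distribution to $\mathcal N_\kappa$. Since $h\to0$ and $\lambda\to1$, Lemma 3 shows that $z$ has the same limit under $\rho'$.

Fix $z_1>z_0$, and take $r=\mathbf 1\{z\le z_1\}$ on the common support. Then
$$1-E_\rho r=E_{\rho'}[e^{-z};\,z>z_1]\longrightarrow E[e^{-\mathcal N_\kappa};\,\mathcal N_\kappa>z_1]<1-v.$$
Hence $E_\rho r\ge v$ for large $S$, while $E_{\rho'}r\to\Pr(\mathcal N_\kappa\le z_1)$. Letting $z_1\downarrow z_0$ and using (9) completes the proof. □
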